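\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2^n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Near-Optimality of Kikuchi Graphs for Difference Patterns of Bounded Size, and a Subspace Bound for Arbitrary Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a family $\cF$ of subsets of $[1:n]$, call two binary words confusable if the positions where they differ form a member of $\cF$. Jakhar \emph{et al.} (2026) used Shearer's lemma to bound the number of confusable pairs among $N$ words. As a function of $\cF$ and $N$, their bound can exceed the true maximum by a power of $n$. This paper has three results. First, we prove a multiplicative factorization inequality for those marginals of a random set that are stable under random sampling of coordinates. Second, for every family whose members have size at most $r$ and every $N\geq2$, we determine the maximum number of confusable pairs per word within a factor $O_r(\log^{2r}(2|\cF|))$. Up to this factor, the maximum is given by a Kikuchi graph built from parts of the members of $\cF$. Finally, with no restriction on the sizes of the members, we show that if the confusability graph on $N$ words has average degree at least $\epsilon|\cF|$, where $\epsilon\leq1/2$, then for every $\eta>0$ some subspace of dimension $O_\eta(\log N)$ contains an $\epsilon^{2+\eta}$ fraction of $\cF$. The exponent $2$ cannot be lowered.
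\end{abstract}

\section{Introduction}

Any $N$ vertices of the binary hypercube induce a graph of average degree at most $\log N$. This edge-isoperimetric inequality has a short proof by Han's inequality~\cite[Theorem~4.2]{BLM}. Sason~\cite{Sason} extended the proof to graphs that join words within a given Hamming distance. Jakhar, Kurri, Chillara, and Prabhakaran~\cite{JKCP,JKCP2} then formulated the general problem, in which two words are adjacent when their difference pattern lies in a prescribed family $\cF$. Such graphs are the confusability graphs of binary channels with additive noise. In the form that depends only on $\cF$ and $N$, their bound on the average degree is $\Delta\log N$, where $\Delta$ is the largest number of members of $\cF$ sharing a coordinate~\cite[Eq.~(24)]{JKCP2}.

Sharper results are known for families that are invariant under all permutations of the coordinates, a case that goes back to Kahn, Kalai, and Linial~\cite{KKL}. Rashtchian and Raynaud~\cite{RR} treated powers of the hypercube by compression, and Kirshner and Samorodnitsky~\cite{KS} treated fixed distances by moment inequalities. Both arguments rely on the symmetry. For a general family one can bound the largest eigenvalue of an induced subgraph by a moment of a Rademacher chaos, and two-sided estimates for chaos moments are available~\cite{Latala,Meller}. However, once $N>|\cF|$, a star already has eigenvalue $\sqrt{|\cF|}$, which can be much larger than the maximum average degree.

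The natural dense examples are subspaces and Kikuchi graphs. The latter were introduced by Wein, El Alaoui, and Moore~\cite{WEM}, and they underlie work on refuting constraint satisfaction problems and on the hypergraph Moore bound~\cite{GKM,BKNPW}. We show that these examples come close to the optimum for every family. The results are the following.
\begin{itemize}[leftmargin=*]
\item We prove that the stable marginals of a random set are bounded, up to a constant factor, by products of block weights whose total is small (Theorem~\ref{thm:factor}). The bound is multiplicative, so it remains informative for rare events.
\item For families whose members have size at most $r$, we show that the maximum average degree on at most $N$ words agrees with that of the best Kikuchi graph on at most $N$ vertices, within a factor $O_r(\log^{2r}(2|\cF|))$ (Theorem~\ref{thm:main}). For $N\geq(2|\cF|)^r$ this gives a formula in terms of densities inside $\cF$. We evaluate it, up to logarithmic factors, for random $r$-uniform families with at least $n$ expected members (Corollary~\ref{cor:random}).
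\item For families with members of any size, we show that average degree $\epsilon|\cF|$ on $N$ words, with $\epsilon\leq1/2$, forces average degree at least $\epsilon^{2+\eta}|\cF|$ on a subspace of size $N^{O_\eta(1)}$ (Theorem~\ref{thm:sub}). This part uses a theorem of Cohen and Zakharov~\cite{CZ}.
\end{itemize}

\section{Preliminaries}
\textit{Notation}: We write $[i:j]=\{i,\dots,j\}$, and logarithms are to base $2$. Binary words, subsets of $[1:n]$, and vectors in $\FF$ are identified, so $x+y$ is the symmetric difference. The family $\cF$ is nonempty and consists of distinct nonempty sets. We put
\begin{align}
m=|\cF|,\qquad L=\log(2m).
\end{align}
A $q$-random set contains each element of $[1:n]$ independently with probability $q$. Relative entropy is denoted by $\KL(\cdot\|\cdot)$, and $\pi_W$ is the quotient map by a subspace $W$. The symbol $C_r$ denotes a positive constant that depends only on $r$ and may change between occurrences. Empty products equal $1$.

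\begin{definition}[Extremal Function]
For nonempty $V\subseteq\FF$, let $\bar d(V)$ be the average degree of the graph on $V$ in which $x$ and $y$ are adjacent when $x+y\in\cF$. Let $D_\cF(N)=\max_{1\leq|V|\leq N}\bar d(V)$.
\end{definition}

\begin{definition}[Stable Sets]
Let $X$ be a random subset of $[1:n]$ with law $P$, and write $P[A]=\Pr(A\subseteq X)$. Let $T$ be an independent $q$-random set, and let $Z=(T,X\cap T)$. A set $A$ is $(q,\tau)$-stable for $P$ if $P[A]>0$ and conditioning on $A\subseteq X$ changes the law of $Z$ by at most $\tau$ in total variation.
\end{definition}

The next result rests on the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT}. We need it only for Theorem~\ref{thm:sub}.

\begin{theorem}[Cohen and Zakharov~\cite{CZ}]\label{thm:CZ}
For every $\zeta>0$ there is $\Gamma>0$, independent of $n$, with the following property. For any independent $\FF$-valued random variables $X$ and $Y$, there is a subspace $W$ with $\dim W\leq\Gamma(H(X)+H(Y))$ and
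\begin{align}
H(\pi_WX)+H(\pi_WY)-H(\pi_W(X+Y))\leq\zeta(H(X)+H(Y)).\label{eq:CZ}
\end{align}
\end{theorem}
The left side of \eqref{eq:CZ} equals $H(\pi_WX\,|\,\pi_W(X+Y))$.

\section{A Factorization Inequality via Random Sampling}

\begin{theorem}\label{thm:factor}
For every $r$ there is $\tau_r\in(0,1)$ such that the following holds. Let $X$ be a random subset of $[1:n]$ with law $P$, and let $q\in(0,1]$. There are weights $p_I\in[0,1]$, indexed by the sets $I$ with $1\leq|I|\leq r$, that have two properties.
\begin{enumerate}[leftmargin=*]
\item They satisfy
\begin{align}
\sum_I q^{|I|-1}p_I\leq C_r\,\E|X|.\label{eq:mass}
\end{align}
\item If $1\leq|A|\leq r$ and every subset of $A$ is $(q,\tau_r)$-stable for $P$, then $A$ has a partition into nonempty sets $I_1,\dots,I_s$ with
\begin{align}
P[A]\leq C_r\,p_{I_1}\cdots p_{I_s}.\label{eq:factor}
\end{align}
\end{enumerate}
\end{theorem}

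\begin{remark}
The pinning lemma~\cite{Montanari,RT} says that, after a few random coordinates are revealed, most small tuples of coordinates are nearly independent in total variation. That is not enough here, because $\cF$ may consist of exceptional tuples and the probabilities involved may be far below the additive error. Theorem~\ref{thm:factor} covers every tuple whose subsets are stable. Lemma~\ref{lem:stable} shows how to obtain stability by revealing coordinates. Blocks with more than one element are necessary, as one sees when $X$ is a sparse random union of disjoint pairs.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:factor}]
We grow a block $I$ inside $A$. Either $I$ splits off from $A\setminus I$ at a constant cost, or the two are strongly correlated. If the sets strongly correlated with $I$ were well spread inside $X$, counting them in $X\cap T$ would contradict stability. They therefore contain one of a few small cores, and we add such a core to $I$. The use of cores and of a planted distribution follows ideas from work on spread families~\cite{ALWZ,MNSZ}. The full proof is in Appendix~\ref{app:factor}.
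\end{proof}

\section{The Extremal Graph Theory Problem}
We first treat families with members of bounded size, and then arbitrary families.

\subsection{Patterns of Bounded Size}
In this subsection every member of $\cF$ has size at most $r$.

\begin{definition}[Templates]
A template consists of integers $s\in[1:r]$ and $t\in[0:s]$ and nonempty families $\cB_1,\dots,\cB_s$ of nonempty sets of size at most $r$, called blocks. Let $n_a=|\cB_a|$. Let $e$ be the number of members of $\cF$ that are disjoint unions $B_1\cup\dots\cup B_s$ with $B_a\in\cB_a$, and fix one such representation for each of them. For $k\geq1$, put $\theta_a=\min\{1,k/n_a\}$ and
\begin{align}
\Phi_\cF(k)=\max_{\text{templates}}\ e\cdot\min\Big\{\prod_{a\leq t}\theta_a,\ \prod_{a>t}\theta_a\Big\}.\label{eq:Phi}
\end{align}
\end{definition}

\begin{definition}[Kikuchi Graphs]
A template and integers $k_a\in[1:n_a]$ define a bipartite graph whose vertices are tuples $(U_1,\dots,U_s)$ with $U_a\subseteq\cB_a$. On the left side, $|U_a|=k_a$ for $a\leq t$ and $|U_a|=k_a-1$ for $a>t$. On the right side, $|U_a|=k_a-1$ for $a\leq t$ and $|U_a|=k_a$ for $a>t$. Two tuples are adjacent if $U_a\triangle U'_a=\{B_a\}$ for all $a$, where $(B_1,\dots,B_s)$ is one of the $e$ fixed representations. Let $K_\cF(N)$ be the largest average degree of such a graph with at most $N$ vertices.
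\end{definition}

This is a multipartite form of the construction in~\cite{WEM}, with blocks in place of single coordinates. The graph has exactly $e\prod_a\binom{n_a-1}{k_a-1}$ edges.

\begin{theorem}\label{thm:main}
Let every member of $\cF$ have size at most $r$.
\begin{enumerate}[leftmargin=*]
\item For every $N\geq2$,
\begin{align}
K_\cF(N)\leq D_\cF(N)\leq C_rL^{2r}K_\cF(N).\label{eq:main1}
\end{align}
\item If $N\geq(2m)^r$ and $k=\lfloor(\log N)/(rL)\rfloor$, then
\begin{align}
2^{-r}\Phi_\cF(k)\leq D_\cF(N)\leq C_rL^{2r}\Phi_\cF(k).\label{eq:main2}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
The definition of $D_\cF(N)$ involves sets whose size may be exponential in $n$. In \eqref{eq:Phi} it suffices to consider at most $r$ families with at most $m$ blocks each. The factor $L^{2r}$ does not depend on $N$ and is $O_r(\log^{2r}(2n))$.
\end{remark}

\begin{remark}\label{rem:log}
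Some power of $L$ is necessary in \eqref{eq:main2}. If $\cF$ consists of all $r$-sets and $N=2^n$, then $D_\cF(N)=m$, whereas $\Phi_\cF(k)\leq C_rmL^{-\lceil r/2\rceil}$ (see Appendix~\ref{app:random}). We do not determine the best power in \eqref{eq:main1} or \eqref{eq:main2}.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
For the lower bounds, we map a Kikuchi graph linearly into $\FF$ and take a level set. For the upper bounds, we reveal random coordinates of a uniformly chosen vertex. This leaves a vertex set of small diameter and comparable average degree, on which many edges involve only stable sets. If $P$ is uniform on this set, the number of edges that remove $A$ and add $B$ is at most $\min\{P[A],P[B]\}$ per vertex. Theorem~\ref{thm:factor} turns this minimum into the one in \eqref{eq:Phi}. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{example}
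Let $\cF$ be the edge set of a graph on $[1:n]$, and let $e(T)$ count its edges inside $T$. Taking $T=\cB_1\cup\cB_2$ when $s=2$, and the endpoints of $\min\{m,k\}$ edges when $s=1$, shows that $\Phi_\cF(k)$ is within a factor $2$ of $\max_{T\neq\emptyset}e(T)\min\{1,k/|T|\}$.
\end{example}

In the next statement, $\tilde\Omega$ and $\tilde\Theta$ hide factors of the form $C_r(\log n)^{C_r}$.

\begin{corollary}\label{cor:random}
Fix $r\geq2$, let $(2n^r)^r\leq N\leq2^n$, and put $h=\log N$.
\begin{enumerate}[leftmargin=*]
\item Every family of $m\geq n/2$ sets of size $r$ satisfies $D_\cF(N)=\tilde\Omega\big(h+m(h/n)^{\lceil r/2\rceil}\big)$.
\item Let $\cF$ contain each $r$-set independently with probability $\vartheta$, where $\vartheta\binom nr\geq n$. With probability tending to $1$ as $n\to\infty$, simultaneously for all $N$ in the above range,
\begin{align}
D_\cF(N)=\tilde\Theta\big(h+m(h/n)^{\lceil r/2\rceil}\big).
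\end{align}
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:random}.

\begin{example}
Take about $n^{3/2}$ random triples and $N=2^{\sqrt n}$. The bound $\Delta\log N$ is of order at least $n$, and a bound through the largest eigenvalue is of order at least $n^{3/4}$. Corollary~\ref{cor:random} gives $D_\cF(N)=\tilde\Theta(\sqrt n)$, which is the value $\log N$ of the ordinary hypercube up to logarithmic factors.
\end{example}

\subsection{Patterns of Arbitrary Size}
We now allow $\cF$ to be any nonempty subset of $\FF\setminus\{0\}$. A subspace $W$ has $\bar d(W)=|\cF\cap W|$.

\begin{theorem}\label{thm:sub}
For every $\eta>0$ there is $C(\eta)$, independent of $n$ and $\cF$, such that the following holds. If $0<\epsilon\leq1/2$ and $\bar d(V)\geq\epsilon|\cF|$, then there is a subspace $W$ with
\begin{align}
\dim W\leq C(\eta)\log|V|\qquad\text{and}\qquad|\cF\cap W|\geq\epsilon^{2+\eta}|\cF|.
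\end{align}
\end{theorem}

\begin{remark}
Shkredov and Yekhanin~\cite[Theorem~3.1]{SY} obtain an $\epsilon/2$ fraction of $\cF$ in dimension $O(\epsilon^{-1}\log|V|)$. The asymmetric Balog--Szemer\'edi--Gowers theorem of~\cite{tight} gives an $\epsilon^{O(\log\log|V|)}$ fraction in dimension $(\log|V|)^{O(\log\log\log|V|)}$. In Theorem~\ref{thm:sub}, the fraction is polynomial in $\epsilon$ and the size of the subspace is polynomial in $|V|$.
\end{remark}

\begin{example}
The exponent $2$ cannot be lowered. Let $\cF$ consist of all pairs and $V$ of all singletons, so that $\epsilon=2/n$. The pairs in a subspace of dimension $d$ cover at most $2d$ coordinates. For $d=O(\log|V|)$ they form an $O(\epsilon^2\log^2(1/\epsilon))$ fraction of $\cF$.
\end{example}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:sub}]
A random walk of suitable length with steps in $\cF$ returns to $0$ at a cost of about $\delta=\log(1/\epsilon)$ bits per step. Revealing part of a longer closed walk changes the step distribution by about $2\delta$ bits and makes the remaining cost an arbitrarily small multiple of $\delta$. Theorem~\ref{thm:CZ} restores the original length of the walk in a quotient. When this is repeated, the costs and the dimensions form geometric series. The full proof is in Appendix~\ref{app:sub}.
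\end{proof}

\appendices
\section{Proof of Theorem~\ref{thm:factor}}\label{app:factor}
For $f:2^{[1:n]}\to[0,1]$, write $\E f=\E f(X)$ and $P_f[J]=\E[f(X)\one\{J\subseteq X\}]$. If $P_f[J]>0$, define the law
\begin{align}
Q_J(x)=P(x)f(x)\one\{J\subseteq x\}/P_f[J].
\end{align}
Under every law of $X$ considered below, $T$ is an independent $q$-random set and $Z=(T,X\cap T)$.

\begin{lemma}\label{lem:core}
Let $c\in(0,1]$, and let $\cH$ be a family of nonempty sets of size at most $r$. Suppose that every $J\in\cH$ has $P_f[J]>0$ and satisfies
\begin{align}
P_f[J]&\geq(256/c)\,\E f\cdot P[J],\label{eq:boost}\\
Q_J(Z\in\mathcal Z)&\leq P(Z\in\mathcal Z)/c+1/8\quad\text{for every set }\mathcal Z.\label{eq:hide}
\end{align}
Then there are functions $g_B:2^{[1:n]}\to[0,1]$, for $1\leq|B|\leq r$, such that
\begin{gather}
g_B(x)=0\text{ unless }B\subseteq x,\qquad\sum_Bq^{|B|}g_B(x)\leq2^{2r+7}\text{ for all }x,\label{eq:adm}\\
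\sum_{\emptyset\neq B\subseteq J}\E_{Q_J}g_B(X)\geq1/8\quad\text{for all }J\in\cH.\label{eq:hit}
\end{gather}
\end{lemma}

\begin{proof}
If $\cH$ is empty, take $g_B=0$. Otherwise, the collections satisfying \eqref{eq:adm} form a compact convex set. By the minimax theorem, it suffices to fix a probability vector $\omega$ on $\cH$ and to obtain \eqref{eq:hit} on average over $J\sim\omega$.

Put $a_J=\omega_J/P_f[J]$. With sums running over $J\in\cH$, let
\begin{align}
R(x)=\sum_{J\subseteq x}a_J,\qquad R_B(x)=\sum_{B\subseteq J\subseteq x}a_J.
\end{align}
Draw $J\sim\omega$ and then $X\sim Q_J$. The resulting law of $X$ is $Q(x)=P(x)f(x)R(x)$. Given $X=x$, each $J\subseteq x$ has probability $a_J/R(x)$.

Call a nonempty set $B$ \emph{heavy at} $x$ if $R_B(x)>2^{-r-7}q^{|B|}R(x)$, and let $g_B(x)$ be the indicator of this event. Since $\sum_BR_B(x)\leq2^rR(x)$, these functions satisfy \eqref{eq:adm}. Call $J\subseteq x$ \emph{light at} $x$ if it has no heavy subset. We must show that the sampled $J$ fails to be light at $X$ with probability at least $1/8$.

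Suppose not. By Markov's inequality, with $Q$-probability at least $3/4$ the light sets carry at least half of $R(X)$. Consider the following function of $Z$:
\begin{align}
Y=\sum_{J\subseteq X\cap T}q^{-|J|}a_J.
\end{align}
Fix an $x$ with $R(x)>0$ at which the light sets carry at least half of $R(x)$, and let $Y'$ be their contribution to $Y$. Over the choice of $T$, we have $\E Y'\geq R(x)/2$ and
\begin{align}
\operatorname{Var}Y'\leq\sum_{\substack{J,J'\text{ light}\\J\cap J'\neq\emptyset}}a_Ja_{J'}q^{-|J\cap J'|}
\leq\sum_{J\text{ light}}a_J\sum_{\emptyset\neq B\subseteq J}q^{-|B|}R_B(x)\leq\frac{R(x)^2}{128}.
\end{align}
By Chebyshev's inequality, $Y\geq R(x)/4$ with probability at least $7/8$. The formula for $Q$ also gives $Q(R(X)<1/(8\E f))\leq1/8$. Hence
\begin{align}
Q\big(Y\geq1/(32\E f)\big)\geq\tfrac34-\tfrac18-\tfrac18=\tfrac12.\label{eq:planted}
\end{align}
On the other hand, \eqref{eq:boost} gives $\E_PY=\sum_Ja_JP[J]\leq c/(256\E f)$. So the event in \eqref{eq:planted} has $P$-probability at most $c/8$. Averaging \eqref{eq:hide} over $J\sim\omega$ bounds its $Q$-probability by $1/4$, a contradiction.
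\end{proof}

\emph{Construction of the weights.} Put $c_s=2^{-(r+3)(s-1)}$, $c=c_r$, and $\tau_r=c/8$. By induction on $|I|\leq r$, we define functions $f_I$ with values in $[0,1]$ that vanish unless $I\subseteq x$. We then set $p_I=\E f_I$. Start with $f_{\{i\}}(x)=\one\{i\in x\}$.

Once $f_I$ is defined, say that $I$ \emph{captures} a set $A\supseteq I$ if $P_{f_I}[A]\geq c_{|I|}P[A]$. Note that $P_{f_I}[A]=P_{f_I}[A\setminus I]$. Let $\cH_I$ consist of the nonempty sets $J=A\setminus I$ such that $|A|\leq r$, the set $A$ is $(q,\tau_r)$-stable and captured by $I$, and \eqref{eq:boost} holds with $f=f_I$. For such a $J$,
\begin{align}
Q_J(x)\leq c^{-1}\Pr(X=x\mid A\subseteq X),
\end{align}
so the stability of $A$ gives \eqref{eq:hide}. Let $g_{I,B}$ be the functions that Lemma~\ref{lem:core} provides for $f_I$ and $\cH_I$. For $2\leq|I'|\leq r$, define
\begin{align}
f_{I'}=\max_{\emptyset\neq I\subsetneq I'}f_I\,g_{I,I'\setminus I}.\label{eq:recursion}
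\end{align}

\emph{Proof of Part 1).} Let $\sigma_s=\sum_{|I|=s}q^{s-1}p_I$, so that $\sigma_1=\E|X|$. Bounding the maximum in \eqref{eq:recursion} by a sum and using \eqref{eq:adm}, we get
\begin{align}
\sigma_s\leq\sum_{1\leq|I|<s}q^{|I|-1}\,\E\Big[f_I\sum_Bq^{|B|}g_{I,B}\Big]\leq2^{2r+7}(\sigma_1+\dots+\sigma_{s-1})
\end{align}
for $s\geq2$. This proves \eqref{eq:mass}.

\emph{Proof of Part 2).} Every singleton in $A$ captures $A$. Let $I$ be a maximal subset of $A$ that captures $A$. If $I=A$, then $P[A]\leq p_A/c$ and we are done.

Otherwise put $J=A\setminus I$. If $J$ were in $\cH_I$, then \eqref{eq:hit} would give a nonempty $B\subseteq J$ with $\E_{Q_J}g_{I,B}\geq2^{-r-3}$. Then
\begin{align}
P_{f_{I\cup B}}[A]\geq2^{-r-3}P_{f_I}[A]\geq c_{|I\cup B|}P[A],
\end{align}
contrary to the maximality of $I$. So \eqref{eq:boost} fails for $J$, and
\begin{align}
P[A]\leq c^{-1}P_{f_I}[J]\leq256\,c^{-2}p_I\,P[J].
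\end{align}
Every subset of $J$ is stable, so induction on $|A|$ gives \eqref{eq:factor}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We omit the subscript $\cF$. The template with $s=t=1$ and a single block from $\cF$ shows that $K(N)\geq1$ and $\Phi(k)\geq1$.

\subsection{Lower Bounds}
Take a Kikuchi graph with $v\leq N$ vertices and average degree $d$. Map $(U_1,\dots,U_s)$ to $\sum_a\sum_{B\in U_a}B\in\FF$, and let $g(x)$ be the number of preimages of $x$. The edges arising from one $S\in\cF$ form a matching, and they join preimages of $x$ to preimages of $x+S$. Summing over the nonempty level sets $V_i=\{x:g(x)\geq i\}$, $i\geq1$, we get
\begin{align}
dv\leq\sum_{S\in\cF}\sum_x\min\{g(x),g(x+S)\}=\sum_i\bar d(V_i)|V_i|\leq D(N)\,v.
\end{align}
Thus $K(N)\leq D(N)$.

Now let $N$ and $k$ be as in part 2), and take a template attaining $\Phi(k)$. Deleting blocks that occur in no fixed representation preserves $e$ and does not decrease any $\theta_a$. We may therefore assume $n_a\leq m$. Choose $k_a=\min\{k,\lceil n_a/2\rceil\}$. The Kikuchi graph has at most $2m^{rk}\leq N$ vertices, and
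\begin{align}
\frac{\binom{n_a-1}{k_a-1}}{\binom{n_a}{k_a}}=\frac{k_a}{n_a}\geq\frac{\theta_a}2,\qquad
\frac{\binom{n_a-1}{k_a-1}}{\binom{n_a}{k_a-1}}=\frac{n_a-k_a+1}{n_a}\geq\frac12.
\end{align}
The average degrees of its two sides are thus at least $2^{-s}e\prod_{a\leq t}\theta_a$ and $2^{-s}e\prod_{a>t}\theta_a$. Hence
\begin{align}
2^{-r}\Phi(k)\leq K(N)\leq D(N).\label{eq:lower}
\end{align}

\subsection{Two Reductions}
Put $w=\lceil2\log N\rceil+r$.

\begin{lemma}\label{lem:diam}
There is a set $V_0$ with $|V_0|\leq N$ and $\bar d(V_0)\geq2^{-r-1}D(N)$ such that $|x|\leq w$ for all $x\in V_0$.
\end{lemma}
\begin{proof}
Let $V$ attain $D(N)$. Take a $\frac12$-random set $T$, and partition $V$ into cells according to $x\cap T$. The probability that some cell has Hamming diameter more than $w$ is at most $N^22^{-w-1}\leq2^{-r-1}$. Each edge lies inside a cell with probability at least $2^{-r}$. So for some $T$, all cells have diameter at most $w$ and together they contain at least a $2^{-r-1}$ fraction of the edges. Take a cell of largest average degree and translate it so that it contains $0$.
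\end{proof}

\begin{lemma}\label{lem:stable}
There are $q\in(0,1]$ with $1/q\leq C_rL$ and a nonempty $V'\subseteq V_0$ with the following property. Let $P$ be uniform on $V'$. For at least $\frac14\bar d(V_0)|V'|$ ordered adjacent pairs $(x,y)$ in $V'$, all subsets of $x\setminus y$ and all subsets of $y\setminus x$ are $(q,\tau_r)$-stable for $P$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_r$, and put
\begin{align}
\ell=\lceil4(L+r+1)/\tau^2\rceil,\qquad M=2^{r+3}\ell,\qquad q=1/(4rM).
\end{align}
Let $X$ be uniform on $V_0$, let $T_1,\dots,T_M$ be independent $q$-random sets, and put $Z_i=(T_i,X\cap T_i)$. Let $P_i$ be the conditional law of $X$ given $Z_1,\dots,Z_i$. It is uniform on the cell of points of $V_0$ that agree with $X$ on $T_1\cup\dots\cup T_i$.

Fix $A$ with $P_0[A]>0$, and condition on $A\subseteq X$. Let $b_i$ be the Bhattacharyya coefficient between the laws of $Z_{i+1}$ under $P_i$ and under $P_i(\cdot\mid A\subseteq X)$. By Bayes' rule, the likelihood ratio of the second law to the first is $P_{i+1}[A]/P_i[A]$. Therefore
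\begin{align}
\E\Big[\sqrt{P_i[A]/P_{i+1}[A]}\ \Big|\ Z_1,\dots,Z_i,\ A\subseteq X\Big]=b_i.
\end{align}
It follows that $\sqrt{P_0[A]/P_M[A]}\prod_{i=0}^{M-1}b_i^{-1}$ has mean $1$ given $A\subseteq X$.

If $A$ is not $(q,\tau)$-stable for $P_i$, then $b_i\leq\sqrt{1-\tau^2}\leq2^{-\tau^2/2}$. Let $u_A$ count the indices $i\in[0:M-1]$ for which this happens. Since $P_M[A]\leq1$ and all $b_i\leq1$,
\begin{align}
\E\big[2^{\tau^2u_A/2}\one\{A\subseteq X\}\big]\leq\sqrt{P_0[A]}\leq1.\label{eq:tail}
\end{align}

Given $T_1,\dots,T_M$, call $x\in V_0$ \emph{exceptional} if, when $X=x$, we have $u_A>\ell$ for some $A\subseteq x$ that is contained in a member of $\cF$. At most $2^rm$ sets are contained in members of $\cF$, and each vertex lies in at most $2m$ ordered adjacent pairs. By \eqref{eq:tail}, the expected number of ordered adjacent pairs with an exceptional end is at most
\begin{align}
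2m\cdot2^rm\cdot2^{-\tau^2\ell/2}|V_0|\leq2^{-r-3}|V_0|\leq\tfrac14\bar d(V_0)|V_0|.
\end{align}

Now choose $i$ uniformly from $[0:M-1]$. An adjacent pair lies in different cells at time $i$ with probability at most $rqM=1/4$. Suppose neither end of $(x,y)$ is exceptional. The probability over $i$ that some subset of $x\setminus y$ is unstable for the cell of $x$, or some subset of $y\setminus x$ is unstable for the cell of $y$, is at most $2^{r+1}\ell/M=1/4$. So the expected number of pairs that lie in one cell and have the required stability is at least $\frac14\bar d(V_0)|V_0|$. Fix an outcome attaining this number. Since the cells partition $V_0$, one of them can be taken as $V'$.
\end{proof}

\subsection{Upper Bounds for $N\geq(2m)^r$}
Apply Theorem~\ref{thm:factor} to the $P$ and $q$ of Lemma~\ref{lem:stable}. We have $\E|X|\leq w\leq C_rkL$. So there is $C'\geq1$, depending only on $r$, with $1/q\leq C'L$ and $\sum_Iq^{|I|-1}p_I\leq C'kL$. The rescaled weights $\tilde p_I=(2C'L)^{-|I|}p_I$ lie in $[0,1]$ and satisfy
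\begin{align}
\sum_I\tilde p_I\leq k/2.\label{eq:budget}
\end{align}
For $S\in\cF$, define
\begin{align}
\phi(S)=\max\ \min\Big\{\prod_{a\leq t}\tilde p_{I_a},\ \prod_{a>t}\tilde p_{I_a}\Big\},\label{eq:phiS}
\end{align}
where the maximum is over ordered partitions of $S$ into nonempty sets $I_1,\dots,I_s$ and over $t\in[0:s]$.

Each $S$ has at most $2^r$ ordered splittings into disjoint sets $A$ and $B$. A pair $(x,y)$ with $x\setminus y=A$ and $y\setminus x=B$ is determined by either of its ends. Hence $V'$ contains at most $|V'|\min\{P[A],P[B]\}$ such pairs. Counting the pairs supplied by Lemma~\ref{lem:stable} and applying \eqref{eq:factor} to their nonempty parts gives
\begin{align}
D(N)\leq2^{r+1}\bar d(V_0)\leq C_rL^r\sum_{S\in\cF}\phi(S).\label{eq:sumphi}
\end{align}

The sets with $\phi(S)\leq1/m$ contribute at most $1\leq\Phi(k)$ to the sum. For any other $S$, fix a maximizer in \eqref{eq:phiS}. Each of its blocks $I_a$ has $\tilde p_{I_a}>1/m$, so it belongs to one of the at most $L$ families
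\begin{align}
\cB^{(j)}=\{I:2^{-j-1}<\tilde p_I\leq2^{-j}\},\qquad0\leq j<\log m.
\end{align}
By \eqref{eq:budget}, $|\cB^{(j)}|\leq2^jk$. So $\tilde p_I\leq\min\{1,k/|\cB^{(j)}|\}$ for all $I\in\cB^{(j)}$.

Group the sets $S$ by the tuple $(s,t,j_1,\dots,j_s)$, where $I_a\in\cB^{(j_a)}$. The template with $\cB_a=\cB^{(j_a)}$ shows that each group contributes at most $\Phi(k)$. There are at most $r(r+1)L^r$ groups. So \eqref{eq:sumphi} gives $D(N)\leq C_rL^{2r}\Phi(k)$. With \eqref{eq:lower}, this proves part 2), and also part 1) in this range.

\subsection{Upper Bound for $N<(2m)^r$}
Here $w\leq C_rL$, so every $x\in V_0$ has at most $(w+1)^r\leq C_rL^r$ subsets of size at most $r$. In particular, at most $C_rL^r|V_0|$ edges of $V_0$ join two sets of which one contains the other.

For a set $z$, let $\mathcal A_z$ consist of the nonempty sets $A$ with $|A|\leq r$, $A\cap z=\emptyset$, and $z\cup A\in V_0$. Then $|\mathcal A_z|\leq N$ and $\sum_z|\mathcal A_z|\leq C_rL^r|V_0|$. Let $G_z$ be the graph on $\mathcal A_z$ that joins disjoint sets whose union is in $\cF$. Every remaining edge $\{x,y\}$ of $V_0$ corresponds to the edge $\{x\setminus y,y\setminus x\}$ of $G_{x\cap y}$.

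If $G_z$ has an edge, then $r\geq2$. Take a cut $(\cB_1,\cB_2)$ containing at least half of its edges. The Kikuchi graph with $s=2$ and $t=k_1=k_2=1$ has $|\mathcal A_z|$ vertices and $e\geq2^{-r-1}|E(G_z)|$ edges. Hence $|E(G_z)|\leq2^rK(N)|\mathcal A_z|$. Summing over $z$ and using $K(N)\geq1$ gives $\bar d(V_0)\leq C_rL^rK(N)$. Lemma~\ref{lem:diam} completes the proof.\qed

\section{Proof of Corollary~\ref{cor:random} and Details of Remark~\ref{rem:log}}\label{app:random}
The integer $k$ of Theorem~\ref{thm:main} satisfies $1\leq k\leq n$ and $h/(2rL)\leq k\leq h$.

\emph{Proof of Part 1).} The template with $s=t=1$ and $\cB_1=\cF$ gives $\Phi(k)\geq\min\{m,k\}\geq k/2$. The template with $s=r$, $t=\lceil r/2\rceil$, and all singletons in every $\cB_a$ gives $\Phi(k)\geq m(k/n)^{\lceil r/2\rceil}$. Now apply \eqref{eq:main2}.

\emph{Proof of Part 2).} Split each $\cB_a$ according to the sizes of its blocks. At the cost of a factor $r^r$ in $\Phi(k)$, we may restrict attention to templates in which all blocks of $\cB_a$ have size $r_a$ and $\sum_ar_a=r$. Let $\theta$ denote the minimum in \eqref{eq:Phi}. On one of the two sides $a\leq t$ and $a>t$, the sizes $r_a$ sum to some $\rho\geq\lceil r/2\rceil$. We use $n_a\theta_a\leq k$ on that side and $n_a\leq n^{r_a}$ on the other. Since also $\theta\leq\theta_a$ for every $a$, we obtain
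\begin{align}
\theta\prod_an_a\leq k^\rho n^{r-\rho}\leq n^r(k/n)^{\lceil r/2\rceil},\qquad\theta\sum_an_a\leq rk.\label{eq:twoterms}
\end{align}
As $e\leq\prod_an_a$, the first inequality proves the bound in Remark~\ref{rem:log}, where $k\leq n/L$.

For a fixed template and random $\cF$, the number $e$ is binomial with mean at most $\vartheta\prod_an_a$. Chernoff's bound gives $\Pr(e\geq6\vartheta\prod_an_a+u)\leq2^{-u}$ for $u\geq0$. There are at most $(n+1)^{r\sum_an_a}$ choices of families with given cardinalities $n_a$. By a union bound, with probability $1-o(1)$ all templates satisfy
\begin{align}
e\leq6\vartheta\prod_an_a+(r+2)\log(n+1)\sum_an_a.
\end{align}
With probability $1-o(1)$ we also have $m\geq\frac12\vartheta\binom nr\geq n/2$. Then \eqref{eq:twoterms} gives
\begin{align}
\Phi(k)\leq C_r\big(m(k/n)^{\lceil r/2\rceil}+k\log n\big)\qquad\text{for all }k\in[1:n].
\end{align}
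The claim follows from \eqref{eq:main2} and part 1).\qed

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}
For a probability measure $\mu$ on $\FF$, let $\mu^{*j}$ be its $j$-fold convolution and let $\hat\mu(\xi)=\sum_x\mu(x)(-1)^{\xi\cdot x}$. For integers $j\geq1$ and uniform $\xi$, put
\begin{align}
\|\hat\mu\|_j=\big(\E_\xi|\hat\mu(\xi)|^j\big)^{1/j},\qquad\delta_\mu(j)=-\log\|\hat\mu\|_j.
\end{align}
The function $\delta_\mu$ is nonnegative and nonincreasing. Fourier inversion gives
\begin{align}
\mu^{*j}(x)\leq2^{-j\delta_\mu(j)},\quad\text{with equality if $x=0$ and $j$ is even}.\label{eq:inv}
\end{align}
A \emph{closed walk} of even length $J$ is a tuple $(F_1,\dots,F_J)$ with law $\mu^{\otimes J}$ conditioned on having sum $0$. Such a tuple is exchangeable.

\subsection{Reweighting the Steps}
\begin{lemma}\label{lem:tilt}
For every $\gamma\in(0,1]$ there are an even integer $A$ and a number $\delta_0\geq1/\gamma$ such that the following holds. If $\delta\geq\delta_0$ and $\delta_\mu(j)\leq\delta$, then there is a probability measure $\nu$ with $\nu\leq2^{(2+\gamma)\delta}\mu$ pointwise and $\delta_\nu(Aj)\leq\gamma\delta$.
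\end{lemma}
\begin{proof}
Put $\beta=\gamma/5$, and choose an even integer $R$ with $\ln R\geq27/\beta^3$. Set $M=\lceil2R/\beta\rceil$, $A=2^MR$, and $\delta_0=\beta^{-1}\log(3/\beta)$. By pigeonholing, some $J=2^aRj$ with $a\in[0:M-1]$ satisfies $\delta_\mu(J)-\delta_\mu(2J)\leq\delta/M$.

Take a closed walk of length $J$, and put
\begin{align}
\Sigma_i=F_1+\dots+F_i,\qquad u_i=-\E\log\mu^{*i}(\Sigma_i)\geq0,\qquad\ell=J/R.
\end{align}
The law of $\Sigma_\ell$ is $\mu^{*\ell}(x)\mu^{*(J-\ell)}(x)/\mu^{*J}(0)$. Jensen's inequality, the Cauchy--Schwarz inequality, and \eqref{eq:inv} give
\begin{align}
u_\ell&\leq2\log\frac{\sum_x\sqrt{\mu^{*\ell}(x)}\,\mu^{*(J-\ell)}(x)}{\mu^{*J}(0)}
\leq2\log\frac{\sqrt{\mu^{*(2J-2\ell)}(0)}}{\mu^{*J}(0)}\nonumber\\
&\leq2J\delta_\mu(J)-(2J-2\ell)\delta_\mu(2J)\leq\frac{2J\delta}M+2\ell\delta\leq(2+\beta)\ell\delta.\label{eq:ul}
\end{align}

Let $i\in[\ell+1:J]$. Given $\Sigma_i=x$, the law $Q_x$ of $(F_1,\dots,F_i)$ is $\mu^{\otimes i}$ conditioned on having sum $x$. Each of its marginals is $\nu_x(f)=\mu(f)\mu^{*(i-1)}(x+f)/\mu^{*i}(x)$. Put $t(x)=\KL(Q_x\|\nu_x^{\otimes i})/i$. Then
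\begin{align}
-\log\mu^{*i}(x)=\KL(Q_x\|\mu^{\otimes i})=i\,t(x)+i\,\KL(\nu_x\|\mu).
\end{align}
The formula for $\nu_x$ gives $\E\,\KL(\nu_{\Sigma_i}\|\mu)=u_i-u_{i-1}$. Therefore
\begin{align}
0\leq t_i:=\E\,t(\Sigma_i)=\frac{u_i}i-(u_i-u_{i-1})=(i-1)\Big(\frac{u_{i-1}}{i-1}-\frac{u_i}i\Big).
\end{align}
By \eqref{eq:ul}, it follows that $u_i-u_{i-1}\leq u_i/i\leq(2+\beta)\delta$ and that $\sum_{i=\ell+1}^Jt_i/(i-1)\leq3\delta$. Since $\sum_{i=\ell+1}^J1/(i-1)\geq\ln R$, we can fix $i$ with $t_i\leq\beta^3\delta/9$. We can then fix $x$ with $\KL(\nu_x\|\mu)+9t(x)/\beta^2\leq(2+2\beta)\delta$. In particular,
\begin{align}
\KL(\nu_x\|\mu)\leq(2+2\beta)\delta,\qquad t(x)\leq\beta^2\delta/3.\label{eq:chosen}
\end{align}

Under $\nu_x$, the negative part of $\log(\nu_x/\mu)$ has mean at most $\E_{\nu_x}[\mu/\nu_x]\leq1\leq\beta\delta$. So its positive part has mean at most $(2+3\beta)\delta$. By Markov's inequality, the set $B=\{f:\nu_x(f)\leq2^{(2+4\beta)\delta}\mu(f)\}$ has $\nu_x(B)\geq\beta/3$. Let $\nu=\nu_x(\cdot\mid B)$. Then
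\begin{align}
\nu\leq(3/\beta)\,2^{(2+4\beta)\delta}\mu\leq2^{(2+\gamma)\delta}\mu.
\end{align}

Finally, reveal the positions and values of those among $F_1,\dots,F_i$ that lie outside $B$, and let $b$ be the number of unrevealed entries. Under $\nu_x^{\otimes i}$, the unrevealed entries have conditional law $\nu^{\otimes b}$. Under $Q_x$, their sum is determined. If $b\geq1$, then by \eqref{eq:inv} the conditional relative entropy is at least $b\delta_\nu(b)\geq b\delta_\nu(i)$. The chain rule gives
\begin{align}
i\,t(x)\geq\delta_\nu(i)\,\E_{Q_x}b=i\,\nu_x(B)\,\delta_\nu(i).
\end{align}
By \eqref{eq:chosen} and $i\leq Aj$, we conclude that $\delta_\nu(Aj)\leq\delta_\nu(i)\leq\beta\delta\leq\gamma\delta$.
\end{proof}

\subsection{Shortening the Walk}
The point of the next lemma is that the constant $14$ does not depend on $A$. Its use of conditionally independent copies is modeled on the entropic Balog--Szemer\'edi--Gowers lemma (see~\cite[Lemma~A.2]{GGMT}).

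\begin{lemma}\label{lem:quot}
For every even $A\geq2$ there is $\Gamma_A$ such that the following holds. If $\delta>0$ and $\delta_\mu(A)\leq\delta$, then there is a subspace $W$ with $\dim W\leq\Gamma_A\delta$ and $\max_x\mu(x+W)\geq2^{-14\delta}$.
\end{lemma}
\begin{proof}
For random variables $F$ and $U$, write
\begin{align}
\kappa(F|U)=\E_U\KL(P_{F|U}\|\mu)=\KL(P_F\|\mu)+I(F;U).
\end{align}
Take a closed walk of length $A$. Its relative entropy from $\mu^{\otimes A}$ is at most $A\delta$. By the chain rule, this relative entropy is the sum of the terms $\kappa(F_i|F_1,\dots,F_{i-1})$. These terms are nonnegative and, by exchangeability, nondecreasing. So those with $i\leq A/2+1$ are at most $2\delta$.

Put $X=F_1+\dots+F_{A/2}$, $F=F_{A/2+1}$, and $Y=X+F=F_{A/2+2}+\dots+F_A$. Then
\begin{align}
\kappa(F|X)\leq2\delta,\qquad\kappa(F|Y)\leq2\delta,\qquad H(X)\leq A\delta.\label{eq:edge}
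\end{align}
The last bound holds because $X$ is a function of either half of the walk, and the mutual information between the halves is at most $A\delta$.

Let $X_1,X_2$ be conditionally independent copies of $X$ given $F$. Put $Y_a=X_a+F$ and $\Sigma=X_1+X_2=Y_1+Y_2$. Conditional independence gives $I(F;X_1,X_2)\leq2I(F;X)$ and $I(F;Y_1,Y_2)\leq2I(F;Y)$. Given $(F,X_1,X_2)$, sample independently $F'$ from the law of $F$ given $(X_1,X_2)$ and $F''$ from the law of $F$ given $(Y_1,Y_2)$. Let $U=(\Sigma,F',F'')$. By \eqref{eq:edge},
\begin{align}
\kappa(F|U)&\leq\kappa(F|\Sigma)+I(F,X_1,X_2;F',F'')\nonumber\\
&\leq\kappa(F|X_1,X_2)+I(X_1,X_2;F')+I(Y_1,Y_2;F'')\leq12\delta.\label{eq:twelve}
\end{align}

For each value $f$ of $F$, apply Theorem~\ref{thm:CZ} with $\zeta=1/(4A)$ to $X_1$ and $X_2$ conditioned on $F=f$. Call the resulting subspace $W_f$. Averaging over $f$ and using \eqref{eq:edge}, we get
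\begin{align}
\E\dim W_F\leq2\Gamma A\delta,\qquad H(\pi_{W_F}X_1|\Sigma,F)=H(\pi_{W_F}Y_1|\Sigma,F)\leq\delta/2.
\end{align}
The triple $(F',X_1,X_2)$ has the law of $(F,X_1,X_2)$, and $(F'',Y_1,Y_2)$ has the law of $(F,Y_1,Y_2)$. Put $W(U)=W_{F'}+W_{F''}$. Since $F=X_1+Y_1$,
\begin{align}
\E\dim W(U)\leq4\Gamma A\delta,\qquad H(\pi_{W(U)}F|U)\leq\delta.\label{eq:localized}
\end{align}
For each value $u$ of $U$, the data processing inequality gives
\begin{align}
-\log\max_x\mu(x+W(u))&\leq\E[-\log\mu(F+W(u))\mid U=u]\nonumber\\
&\leq\KL(P_{F|U=u}\|\mu)+H(\pi_{W(u)}F|U=u).
\end{align}
By \eqref{eq:twelve} and \eqref{eq:localized}, some $u$ satisfies
\begin{align}
-\log\max_x\mu(x+W(u))+\frac{\dim W(u)}{4\Gamma A}\leq14\delta.
\end{align}
Both terms are nonnegative, so the lemma holds with $\Gamma_A=56\Gamma A$.
\end{proof}

\subsection{Iteration}
\begin{lemma}\label{lem:walk}
For every $\eta\in(0,1]$ there is $C$ such that the following holds. If $\delta\geq1$ and $\delta_\mu(j)\leq\delta$, then there is a subspace $W$ with $\dim W\leq Cj\delta$ and $\mu(W)\geq2^{-(2+\eta)\delta}$.
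\end{lemma}
\begin{proof}
Put $\gamma=\eta/50$, and take $A$ and $\delta_0$ from Lemma~\ref{lem:tilt}. Let $C=\max\{2^{2\delta_0+2},2\Gamma_A\}$. We use induction on $\lceil\delta\rceil$, for all ambient spaces at once.

If $\delta\leq\delta_0$, we use a decomposition due to Sanders (see~\cite[Lemma~2.1]{SY}). Put $\ell=\lceil4j2^{2\delta}\rceil$. While the support of the remaining measure contains $\ell$ linearly independent vectors, subtract the largest multiple of the uniform measure on them that leaves a nonnegative measure. The support shrinks at each step, and the final remainder lies in a subspace $W$ with $\dim W\leq\ell-1\leq Cj$. Khintchine's inequality and the triangle inequality give
\begin{align}
2^{-\delta}\leq\|\hat\mu\|_j\leq\mu(W)+\sqrt{j/\ell}.
\end{align}
Hence $\mu(W)\geq2^{-\delta-1}\geq2^{-2\delta}$.

If $\delta>\delta_0$, take $\nu$ from Lemma~\ref{lem:tilt}. We have $\delta_{\nu^{*j}}(A)=j\delta_\nu(Aj)\leq j\gamma\delta$. Lemma~\ref{lem:quot} gives a subspace $W_1$ with $\dim W_1\leq Cj\delta/2$, some coset of which has $\nu^{*j}$-measure at least $2^{-14j\gamma\delta}$. Let $\bar\nu$ be the image of $\nu$ in $\FF/W_1$. By \eqref{eq:inv},
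\begin{align}
\delta_{\bar\nu}(j)\leq\delta':=14\gamma\delta,\qquad1\leq\delta'\leq\delta/2\leq\delta-1.
\end{align}
By induction, the quotient has a subspace of dimension at most $Cj\delta/2$ and $\bar\nu$-measure at least $2^{-3\delta'}$. Its preimage $W$ satisfies $\dim W\leq Cj\delta$ and
\[
\mu(W)\geq2^{-(2+\gamma)\delta}\nu(W)\geq2^{-(2+43\gamma)\delta}\geq2^{-(2+\eta)\delta}.\qedhere
\]
\end{proof}

We now deduce Theorem~\ref{thm:sub}, assuming as we may that $\eta\leq1$. Since $V$ spans an edge, $|V|\geq2$. If $|V|\leq1/\epsilon$, then $\epsilon m\leq\bar d(V)\leq1/\epsilon$. So $\epsilon^2m\leq1$, and the span of one member of $\cF$ suffices.

Suppose that $|V|>1/\epsilon$. Let $\mu$ be uniform on $\cF$, and put $\psi(\xi)=|V|^{-1}\big(\sum_{x\in V}(-1)^{\xi\cdot x}\big)^2$. Then $0\leq\psi\leq|V|$, and Parseval's identity gives $\E_\xi\psi=1$ and $\E_\xi[\hat\mu\psi]=\bar d(V)/m\geq\epsilon$. By Jensen's inequality, for every $j\geq1$,
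\begin{align}
\epsilon^j\leq\E_\xi\big[|\hat\mu|^j\psi\big]\leq|V|\,\|\hat\mu\|_j^j.
\end{align}
Take $j=\lceil\log|V|/(\eta\log(1/\epsilon))\rceil$ and $\delta=(1+\eta)\log(1/\epsilon)\geq1$. Then $\delta_\mu(j)\leq\delta$ and $j\delta\leq(4/\eta)\log|V|$. Lemma~\ref{lem:walk} gives a subspace $W$ with $\dim W\leq(4C/\eta)\log|V|$ and $\mu(W)\geq\epsilon^{(2+\eta)(1+\eta)}\geq\epsilon^{2+4\eta}$. Replacing $\eta$ by $\eta/4$ completes the proof.\qed

\end{document}
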